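# Optimal Time and Per-Worker Communication for Learning with Imbalanced Data on a General Tree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the communication time needed to train a regularized linear model on a tree with arbitrary link delays and arbitrary local data sizes. For smooth losses it is governed by the third moment of the distance from the data to their centroid, and for Lipschitz losses by the moment of order 3/2. We also show that when the root can broadcast, a worker holding a fraction $\mu$ of the data needs to upload only $\tilde O(1+(\kappa\mu)^{1/3})$ vectors, where $\kappa$ is the condition number. This holds for all workers at once. Both bounds come from one deterministic method, which uses each part of the data at the rate that conjugate gradients would need for that part alone, although the losses are not quadratic. Matching lower bounds hold for all span protocols, including distributed dual coordinate ascent with any weights and any number of local iterations.

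## 1. Introduction

Training data are often collected at many sites and kept there. The sites hold very different amounts of data, and some are much harder to reach than others. When communication is the bottleneck, a learning algorithm must decide how often each site is worth hearing from.

Distributed dual coordinate ascent was developed for star networks in [3] and extended to trees in [2]. Optimal methods for general smooth functions were studied in [4, 5, 6], and heterogeneous delays in [7]. Cho, Lai and Xu [1] considered imbalanced data on a tree. They tuned the aggregation weights and the number of local iterations to reduce a bound on the execution time.

This leaves open how fast any method can be on a given tree with a given allocation of data. The $\sqrt\kappa$ lower bounds of [4, 5] do not settle the question, because they account for neither the allocation nor the normalization of the data points assumed in [1].

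In this paper, we answer it. Suppose that worker $k$ holds $m_k$ of the $m$ data points and lies at delay $\tau_k$ from a centroid of the data. For smooth losses with $\kappa\le m$, the optimal time is
$$\tilde\Theta\Big(\max_k\tau_k+\Big(\kappa\sum_k\frac{m_k}{m}\,\tau_k^3\Big)^{1/3}\Big).$$
The hidden factors depend only on $\kappa$ and the accuracy, and not on the size or depth of the tree. Corollaries 4.8 and 4.9 and Theorem 5.2 also cover $\kappa>m$ and Lipschitz losses such as the hinge loss. Theorem 4.5 shows that, up to logarithms, the number of uploads of every worker can be bounded by the spectrum of its own data, whatever the other workers hold.

**Notations:** We write $[k]$ for the index set of the data of worker $k$, and $\|\cdot\|$ for the Euclidean norm. For a positive semidefinite $d\times d$ matrix $M$, $\sigma_n(M)$ is its $n$-th largest eigenvalue (zero if $n>d$) and $\|y\|_M^2=y^TMy$. A *tangent* of a function is its first-order approximation at a point. The superscript $\star$ marks optimal points and values. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

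## 2. Problem Formulation

There are $K$ workers at the leaves of a tree. Data at an inner node can be moved to a new leaf joined by a link of zero delay. As in [1], we minimize
$$P(w)=\frac\lambda2\|w\|^2+\sum_{k=1}^Kf_k(w),\qquad f_k(w)=\frac1m\sum_{i\in[k]}\ell_i(w^Tx_i),\tag{1}$$
where $\lambda>0$, $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and the losses $\ell_i$ are convex. A point $w$ has *relative accuracy* $\epsilon\in(0,1)$ if $P(w)-P^\star\le\epsilon(P(0)-P^\star)$.

We call $f$ *$M$-smooth* if
$$0\le f(w+y)-f(w)-\nabla f(w)^Ty\le\tfrac12\|y\|_M^2\quad\text{for all }w,y.$$
If the losses are $1/\gamma$-smooth, then $f_k$ is $M_k$-smooth with $M_k=\frac1{m\gamma}\sum_{i\in[k]}x_ix_i^T$. We then put $\kappa=1/(\lambda\gamma)$ and assume $\kappa\ge2$.

The theorems of Section 4 hold for arbitrary $M_k$-smooth functions $f_k$. They use a known number $L\ge2$ with $\sum_kM_k\preceq\lambda LI$. In (1), one may take $L=\kappa$.

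The difficulty of a part of the data will be measured by
$$N(M)=\min\{n\ge1:\ \sigma_n(M)\le\lambda n^2\}.\tag{2}$$
Up to a logarithm, this bounds the number of conjugate gradient steps for a quadratic with Hessian $\lambda I+M$ [12]. It is monotone in $M$, and it is at most $\lceil\sqrt L\,\rceil$ if $M\preceq\lambda LI$. Since $\sigma_n(M)\le\operatorname{tr}M/n$,
$$\operatorname{tr}M\le\lambda A,\ A>0\quad\Longrightarrow\quad N(M)\le\lceil A^{1/3}\rceil.\tag{3}$$
Also $N(M)\le\operatorname{rank}M+1$. Hence the matrix of any $q\ge1$ data points satisfies
$$N(M)\le2\nu(q),\qquad\nu(q):=\min\big\{q,\ \lceil(\kappa q/m)^{1/3}\rceil\big\}.\tag{4}$$

Each link has a delay, which is the same in both directions, and distances are sums of delays. Local computation is not charged. Let $\tau_k$ be the distance from worker $k$ to the root, and let $\mu_k$ be the fraction of the data at distance at least $\tau_k$. The $r$-th farthest data point belongs to a worker with $\mu_k\ge r/m$. Therefore, for $A\ge1$,
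$$\sum_k\frac{m_k}m\min\{A,1/\mu_k\}\le\int_0^1\min\{A,1/u\}\,du=1+\ln A.\tag{5}$$

Our lower bounds concern *span protocols*, in the spirit of [4, 5, 6]. Every node holds a subspace, initially $\{0\}$.

- A node may send any vectors of its subspace and any scalars. Received vectors are added to the subspace of the receiver.
- Worker $k$ may add $x_i$, $i\in[k]$, whenever its subspace contains a $w$ with $\partial\ell_i(w^Tx_i)\ne\{0\}$.
- The output belongs to the subspace of some node.

These rules allow any number of local gradient, proximal and dual coordinate steps. They cover the methods of [1, 2, 3] and the method below.

## 3. Review of Algorithms with Uniform or Non-Uniform Rates

Several methods use different summands at different rates. Gradient sliding [8] separates the evaluation counts of two summands. Accelerated coordinate descent with non-uniform sampling [9], applied to the dual of (1), contacts worker $k$ about $1+\sqrt{\kappa m_k/m}$ times. The authors of [10] let workers skip uninformative uploads. These guarantees depend only on the largest eigenvalue of each $M_k$. Dong et al. [11] treated non-smooth summands that depend on few known coordinates, and bounded the total number of queries by roughly the sum of their dimensions.

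For a single oracle, rates beyond $\sqrt\kappa$ are known. Liu et al. [13] obtained the spectral count (2) and the exponent $1/3$ for quadratics. Karmarkar, O'Carroll and Sidford [14] proved related bounds for matrix games. Martínez-Rubio et al. [15] and Loginov et al. [16] obtained cubic rates for non-quadratic functions in mismatched norms, using level methods with stable centers. We therefore do not claim the exponent $1/3$ as new. Our contribution is to give many parts of the data their own spectral rates in one run, without a loss that multiplies from layer to layer.

The method borrows several ideas. Its barrier is a regularized relative of those of Vaidya [17] and of Lee and Sidford [18]. Its acceleration uses contracted functions [19], within phases like those of accelerated level methods [20]. Undoing steps after a late rejection resembles optimistic simulation [21]. The lower bound adapts the split chain of [4, 5].

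## 4. Cut-Based Dual Ascent in a Tree Network

We address two questions. (Q1) How often must each worker speak? (Q2) How long does training take on a given tree?

Partition the workers into groups $j=1,\dots,J$. Let $F_j$ and $S_j$ be the sums of the $f_k$ and of the $M_k$ over group $j$. The method runs in phases. Between phases, the root holds a point $u_0$ and affine functions $h_j\le F_j$, each a convex combination of tangents. Let $w_0$ minimize $\frac\lambda2\|w\|^2+\sum_jh_j(w)$, with value $v_0$. The *gap* $\Delta=P(u_0)-v_0$ bounds the error of $u_0$.

For problem (1), the tangent at $y$ corresponds to the dual variables $\alpha_i=-\ell_i'(y^Tx_i)$. Averaging these variables gives a dual value of at least $v_0$, so $\Delta$ also bounds the duality gap used in [1].

We start with $u_0=0$ and the tangents at $0$. Then
$$\Delta=\|\nabla P(0)\|^2/(2\lambda)\le(1+L)(P(0)-P^\star).$$
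Thus $O(\ln(L/\epsilon))$ phases suffice if each multiplies the gap by at most $3/4$.

Within a phase, replace $F_j$ by $F_j-h_j$, substitute $w_0+\sqrt{\Delta/\lambda}\,w$ for $w$, subtract $v_0$, and divide by $\Delta$. We may then assume
$$P(w)=\tfrac12\|w\|^2+\sum_jF_j(w),\qquad F_j\ge0,\qquad P(u_0)=1,\tag{6}$$
where $F_j$ is $(S_j/\lambda)$-smooth.

Let $\psi_j$ be the maximum of $0$ and the tangents of $F_j$ received in this phase, and put
$$v=\min_w\Big\{\tfrac12\|w\|^2+\sum_j\psi_j(w)\Big\}\in[0,1].$$
By the optimality condition, each $\psi_j$ can be replaced by a convex combination of its pieces without changing this minimum. These combinations are the functions $h_j$ of the next phase.

**The proposals.** For each group, the root keeps a weight $\beta_j\in(0,1]$ and a set $\mathcal C_j$ of affine functions, called *cuts*. Initially $\mathcal C_j=\{0\}$. For a cut $c_i\in\mathcal C_j$ with gradient $g_i$, define
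$$s_i=\theta-c_i(z),\qquad a_i=(\sqrt{\beta_j}\,g_i,-1)\in\mathbb R^{d+1}.$$
If all $s_i>0$, let
$$\phi_j(z,\theta)=\frac{\theta^2}2+\frac12\max_{p\ge0}\Big\{\ln\det\Big(I+\sum_ip_i\frac{a_ia_i^T}{s_i^2}\Big)-\sum_ip_i\Big\},\tag{7}$$
and otherwise let $\phi_j=+\infty$. The root approximately minimizes
$$\Psi(z,\theta_1,\dots,\theta_J)=\tfrac12\|z\|^2+\sum_j\big(\theta_j+\beta_j\phi_j(z,\theta_j)\big),\qquad\Phi=\inf\Psi.$$

We have $\phi_j\ge0$ and $\Phi\ge0$. The function $\Psi$ does not decrease when a cut is added. The identity $\det(I+DXD)=\det(I+X^{1/2}D^2X^{1/2})$, for diagonal $D$, shows that it also does not decrease when a weight is raised.

By the Cauchy–Binet formula, $\det(I+\sum_ie^{t_i}b_ib_i^T)$ is a polynomial in the $e^{t_i}$ with nonnegative coefficients. Therefore, for any vectors $b_i$,
$$t\mapsto\ln\det\Big(I+\sum_ie^{t_i}b_ib_i^T\Big)\ \text{ is convex and nondecreasing.}\tag{8}$$
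Taking $t_i=-2\ln s_i$ shows that $\Psi$ is convex. Projecting $z$ onto the span of the gradients of the cuts does not increase $\Psi$, so the root works in that span.

**The tests.** A phase fills $T$ slots with proposals $(z_t,\theta_t)$ and forms the averages
$$u_t=\frac{Tu_0+z_1+\dots+z_t}{T+t}.$$
Group $j$ divides the slots into $n_j$ *epochs* of length $E_j=T/n_j$, and divides each epoch into *blocks* of length $B_j$. All these integers are powers of two. During the epoch $(t_0,t_0+E_j]$, the group uses the *base point* $u=u_{t_0}$ and the convex function
$$\tilde F_j(z)=\frac{F_j((1-\omega)u+\omega z)-(1-\omega)F_j(u)}{\omega},\qquad\omega=\frac{E_j}{T+t_0+E_j}.\tag{9}$$

> **Algorithm 1: One phase of cut-based dual ascent**
>
> **Input:** $T$, and $n_j,B_j,\beta_j$ for each group.
>
> **Initialization:** $t\leftarrow0$ and $\mathcal C_j\leftarrow\{0\}$.
>
> **While** $t<T$:
>
> 1. Set $t\leftarrow t+1$. Compute a proposal with $\Psi(z_t,\theta_t)\le\Phi+\min_j\beta_j/32$. If $\Psi(z_t,\theta_t)>3/2$, abort.
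> 2. Test the groups for which $B_j$ divides $t$, in nondecreasing order of $B_j$. For group $j$, let $(\bar z,\bar\theta)$ be the mean of $(z_s,\theta_{s,j})$ over $t-B_j<s\le t$. The group *rejects* if $\tilde F_j(\bar z)>\bar\theta$.
> 3. At the first rejection, add the tangent of $\tilde F_j$ at $\bar z$ to $\mathcal C_j$, set $t\leftarrow t-B_j$, and skip the remaining tests. All cuts are kept.
>
> **Output:** $u_T$ and $v$.

A test needs two evaluations of $F_j$, where an evaluation returns a value and a gradient. The first proposition shows that a cut raises $\Phi$ by a fixed amount, however steep the cut is.

**Proposition 4.1.** *Suppose that $\Psi(z,\theta)\le\Phi+\beta_j/32$, and that $c$ is affine with $c(z)\ge\theta_j$. Let $\Psi'$ be obtained by adding $c$ to $\mathcal C_j$. Then $\inf\Psi'\ge\Phi+\beta_j/32$.*

*Proof.* Write $\beta=\beta_j$ and $\xi^-=(z,\theta)$. Suppose that $\Psi'(\xi^+)\le\Phi+\beta/32$ for some $\xi^+$, and let $\xi^0$ be the midpoint of $\xi^-$ and $\xi^+$. Then
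$$\Psi(\xi^-)+\Psi'(\xi^+)-2\Psi(\xi^0)\le\beta/16.\tag{10}$$

Let $s_i$ be the slacks of the old cuts of group $j$ at $\xi^0$. Let $p$ attain the maximum in (7) at $\xi^0$, and put $H=I+\sum_ip_ia_ia_i^T/s_i^2$. Optimality of $p$ gives
$$\|a_i/s_i\|_{H^{-1}}\le1,\quad\text{with equality if }p_i>0.\tag{11}$$
Define
$$e=\tfrac12\big((z^+-z^-)/\sqrt\beta,\ \theta_j^+-\theta_j^-\big),\qquad r_i=a_i^Te/s_i.$$
The slacks at $\xi^\pm$ are $s_i(1\mp r_i)>0$. Let $H^\pm$ be the corresponding matrices with the same $p$. By (11), the tangent inequality for the convex function (8) gives
$$\ln\det H^\pm\ge\ln\det H-2\sum_ip_i\ln(1\mp r_i).$$

Use $p$ in (7) at both $\xi^\pm$, with coefficient $0$ for the new cut. The terms of the other groups are convex, so the left side of (10) is at least
$$\beta\|e\|^2-\beta\sum_ip_i\ln(1-r_i^2)\ \ge\ \beta\|e\|_H^2.\tag{12}$$
Hence $\|e\|_H\le1/4$. By (11), $|r_i|\le1/4$, and so $H^+\preceq\frac{16}9H$.

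Let $a$ be the vector of the new cut, and let $s^\pm$ be its slacks at $\xi^\pm$. Since $s^-\le0<s^+$,
$$s^+\le s^+-s^-=-2a^Te\le\tfrac12\|a\|_{H^{-1}}.$$
It follows that $a^T(H^+)^{-1}a/(s^+)^2\ge9/4$. Now give the new cut coefficient $1$ at $\xi^+$. By the matrix determinant lemma, the lower bound (12) increases by at least $\frac\beta2(\ln\frac{13}4-1)>\beta/16$. This contradicts (10). ∎

The next proposition bounds $\Phi$ independently of the number of cuts. It uses the condition
$$\sum_j\beta_jn_j\ln(13L/\beta_j)\le\frac1{12}.\tag{13}$$

**Proposition 4.2.** *Suppose that (13) holds, that $n_j\ge N(S_j)$ for all $j$, and that each group $j$ has so far used at most $3n_j$ base points. Then $\Phi\le v+5/12$.*

*Proof.* Let $w$ attain $v$, and put $\theta_j=\psi_j(w)+\beta_jn_j$. Then $\theta_j\le2$. We bound $\phi_j(w,\theta_j)$ and drop the index $j$.

Every proposal in use has $\Psi\le3/2$, and so $\|z_t\|\le2$. Also $\|u_0\|\le2$. Hence every base point $u$ has norm at most $2$. Since $F\ge0$ and $F(u_0)\le1$, we have $\|\nabla F(u_0)\|\le\sqrt{2L}$, and therefore $\|\nabla F(u)\|\le6L$.

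Let $V$ be the span of the top $n-1$ eigenvectors of $S$ and the gradients of $F$ at all base points used. Let $Q$ be the orthogonal projector onto $V^\perp$.

Consider a cut $c$ with base point $u$. Let $h$ be the tangent of $F$ at $(1-\omega)u+\omega\bar z$, let $g$ be its gradient, and put $\delta=F(u)-h(u)\ge0$. From (9),
$$c=h-\frac{1-\omega}\omega\,\delta,\qquad\frac{1-\omega}\omega=\frac{T+t_0}{E}\ge n.$$
Since $h\le\psi$, the slack of $c$ at $(w,\theta)$ satisfies $s\ge\beta n+n\delta$. In particular,
$$s\ge\beta,\qquad s^2\ge4\beta n^2\delta.$$

For every $y$, the inequality $h(u-y)\le F(u-y)$ and smoothness give
$$\delta\ge(\nabla F(u)-g)^Ty-\tfrac12\|y\|_{S/\lambda}^2.$$
On $V^\perp$ we have $\|y\|_{S/\lambda}^2\le n^2\|y\|^2$, so the choice $y=-Qg/n^2$ gives $\|Qg\|^2\le2n^2\delta$. The choice $y=(\nabla F(u)-g)/L$ gives $\|g-\nabla F(u)\|^2\le2L\delta$. Consequently,
$$\frac{\beta\|Qg\|^2}{s^2}\le\frac12,\qquad\frac{\|a\|^2}{s^2}\le L+\frac{72L^2+1}{\beta^2}\le\Gamma:=\frac{74L^2}{\beta^2}.$$
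The zero cut satisfies both bounds as well.

Fix $p\ge0$, and put $W=\sum_ip_i$ and $X=\sum_ip_ia_ia_i^T/s_i^2$. Split $\mathbb R^{d+1}$ into $V\times\mathbb R$, of dimension $d'\le4n$, and its orthogonal complement. The corresponding diagonal blocks of $X$ have traces at most $\Gamma W$ and $W/2$. Fischer's determinant inequality and concavity of the logarithm give
$$\ln\det(I+X)\le d'\ln\Big(1+\frac{\Gamma W}{d'}\Big)+\frac W2\le d'\ln(2\Gamma)+W.$$
The last step uses $1+\Gamma W/d'\le2\Gamma(1+W/(2d'))$.

Thus $\phi(w,\theta)\le2+4n\ln(13L/\beta)$. Since $\ln(13L/\beta)\ge3$,
$$\theta+\beta\phi(w,\theta)\le\psi(w)+5\beta n\ln(13L/\beta).$$
Sum over the groups and apply (13). ∎

We next count the work that is undone. For a power of two $E\le T$, an iteration is an *$E$-completion* if it advances $t$ to a multiple of $E$ and passes all tests with $B_j<E$. The *weight of a rejection* is the weight of the rejecting group. Weights may be raised after a rejection when all $B_j=1$. Otherwise they stay fixed.

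**Proposition 4.3.** *The following hold at every moment of a run.*

1. *For each $B$, the rejections by groups with $B_j=B$ have total weight at most $49$.*
2. *If group $j$ has rejected $R_j$ times, there have been at most $(T+\sum_jR_jB_j)/E$ $E$-completions.*

*Proof.* For the second claim, follow $\lfloor t/E\rfloor$ between iterations. An $E$-completion raises it by one. A rejection with $B_j\ge E$ then lowers it by $B_j/E$. All other iterations leave it unchanged, and it never exceeds $T/E$.

For the first claim, a new cut satisfies $c(\bar z)>\bar\theta$. Since $c$ is affine, $c(z_s)>\theta_{s,j}$ for some proposal in the rejected block. For the $r$-th rejection of block length $B$, choose such a proposal, and let $\Phi_r\in[0,3/2]$ be the value of $\Phi$ when it was computed.

After this rejection, $t$ is a multiple of $B$. From then on, all slots in $(B\lfloor t/B\rfloor,t]$ hold proposals computed after the rejection. Indeed, a forward step adds a fresh slot to this set or empties it, a shorter rollback only removes slots, and any other rollback empties it.

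The next rejected block of length $B$ therefore consists of later proposals. By Proposition 4.1 and monotonicity of $\Psi$, $\Phi_{r+1}-\Phi_r$ is at least $1/32$ of the weight of the $r$-th rejection. All rejections but the last thus have total weight at most $48$, and the last has weight at most $1$. ∎

**Theorem 4.4.** *Suppose that the hypotheses of Proposition 4.2 hold throughout a run. Then Algorithm 1 terminates without aborting, and $P(u_T)-v\le3/4$.*

*Proof.* By Proposition 4.2, every proposal has $\Psi\le v+1/2\le3/2$, so there is no abort. By Proposition 4.3, there are finitely many rejections, so the run ends. Since $\phi_j\ge0$ and $v$ never decreases, the final $v$ satisfies
$$\tfrac12\|z_t\|^2+\sum_j\theta_{t,j}\le v+\tfrac12\qquad(1\le t\le T).$$

Every block of the final sequence passed its test when its last slot was filled for the last time. No earlier slot changed afterwards. Average these tests over an epoch $(t_0,t_1]$ of group $j$. Convexity of $\tilde F_j$ and (9) give
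$$(T+t_1)F_j(u_{t_1})-(T+t_0)F_j(u_{t_0})\le\sum_{t_0<t\le t_1}\theta_{t,j}.$$
Sum over epochs and groups, and use convexity of $\frac12\|\cdot\|^2$. This yields
$$P(u_T)\le\tfrac12P(u_0)+\tfrac12\big(v+\tfrac12\big).$$
The claim follows from $P(u_0)=1$ and $v\ge0$. ∎

### 4.1 Determining the weights when workers choose when to speak

To answer (Q1), make each worker a group and take all $B_k=1$. The root broadcasts each proposal, and every worker runs its test privately. The workers have consecutive time slots in which to reject, and they stay silent otherwise. The first rejection cancels the remaining slots. An upload consists of at most one vector and two scalars.

**Theorem 4.5.** *There is a deterministic protocol that reaches relative accuracy $\epsilon$ while every worker $k$ makes*
$$O\big(N(M_k)\,\ln(2K)\,\ln(LK)\,\ln(L/\epsilon)\big)$$
*uploads. For problem (1) with smooth losses, this is $\tilde O(\nu(m_k))$.*

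*Proof.* Worker $k$ computes and reports the least power of two $n_k\ge N(M_k)$. Let $T=\max_kn_k\le2\lceil\sqrt L\,\rceil$, and let $\Lambda=\lceil C\ln(LK)\rceil$ for a large absolute constant $C$. Start each phase with $\beta_k=1/(\Lambda Kn_k)$, and double $\beta_k$ after every $49\Lambda n_k$ rejections by worker $k$.

Initially $\sum_k\beta_kn_k=1/\Lambda$. A doubling raises this sum by $1/(49\Lambda)$ times the total weight of the rejections that caused it. By Proposition 4.3 and induction, the sum never exceeds $2/\Lambda$. In particular, all weights remain at most $1$.

The left side of (13) is thus at most $\frac2\Lambda\ln(13L\Lambda KT)$, which is at most $1/12$ for large $C$. An accepted slot is never undone, so worker $k$ uses only $n_k$ base points. Theorem 4.4 applies.

The product $\beta_kn_k$ starts at $1/(\Lambda K)$ and stays at most $2/\Lambda$. It therefore doubles at most $\log_2(2K)$ times, and worker $k$ rejects at most $49\Lambda n_k\log_2(4K)$ times in a phase. One more upload reports its value at $u_T$. Multiply by the number of phases, and use (4) for the last statement. ∎

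Disjoint subtrees may be treated as single workers. The theorem then bounds the upward traffic on all links of any one chosen layer, each in terms of the data below that link.

### 4.2 Number of iterations for each group

Broadcasting every proposal is slow when some workers are far away. In the next result, a group is contacted only when it is evaluated.

**Theorem 4.6.** *Let $n_1,\dots,n_J$ be powers of two, with maximum $n_{\max}$. The parameters can be chosen so that a phase evaluates each $F_j$ at most*
$$O\big(n_j\,J^2\ln(LJn_{\max})\big)$$
*times. If $n_j\ge N(S_j)$ for all $j$, the phase multiplies the gap by at most $3/4$.*

*Proof.* Let $\Lambda=\lceil CJ\ln(LJn_{\max})\rceil$, and let $b$ be the least power of two with $b\ge49\Lambda J$. Take
$$\beta_j=\frac1{\Lambda n_j},\qquad T=b\,n_{\max},\qquad B_j=\frac T{b\,n_j}.$$
For large $C$, condition (13) holds.

By the first part of Proposition 4.3, $R_j\le49\Lambda n_j$, and hence $\sum_jR_jB_j\le T$. By the second part, there are at most $2T/E$ $E$-completions for every $E$.

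Group $j$ is tested only at $B_j$-completions, so at most $2bn_j$ times. It acquires a new base point only at $E_j$-completions, so it uses at most $1+2n_j\le3n_j$ base points. Theorem 4.4 gives the last statement. ∎

### 4.3 Impact of imbalanced data on the convergence time

We now answer (Q2). Let $\overline M_k=\sum_{l:\tau_l\ge\tau_k}M_l$.

**Theorem 4.7.** *For any tree and any root, a deterministic protocol reaches relative accuracy $\epsilon$ in time*
$$O\big(\mathcal T\,\ln^4L\,\ln(L/\epsilon)\big),\qquad\mathcal T=\max_k\tau_k\,N(\overline M_k).$$
*It needs only $\lambda$, $L$ and the delays. Each link carries one message at a time, consisting of $O(1)$ vectors and scalars.*

*Proof.* Let $\tau_{\max}=\max_k\tau_k$, which we may assume is positive, and let $J=\lceil\log_2L\rceil$. For $j<J$, group $j$ consists of the workers with
$$2^{-j}\tau_{\max}<\tau_k\le2^{1-j}\tau_{\max}.$$
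Group $J$ contains the rest. To evaluate $F_j$, the root sends the point down, and values and gradients are summed on the way back. This takes time at most $2^{2-j}\tau_{\max}$.

Take $n_j=2^j\hat n$ for a power of two $\hat n\le2\lceil\sqrt L\,\rceil$. By Theorem 4.6, a phase takes time $O(\hat n\,\tau_{\max}\ln^4L)$.

Suppose that $\hat n\ge\mathcal T/\tau_{\max}$. If $k$ is the nearest worker of a nonempty group $j<J$, then
$$N(S_j)\le N(\overline M_k)\le\mathcal T/\tau_k\le n_j.$$
Also $N(S_J)\le\lceil\sqrt L\,\rceil\le n_J$. So the phase multiplies the gap by at most $3/4$.

The root can compute the gap. It starts with $\hat n=1$. Whenever a phase aborts or misses the factor $3/4$, it discards that phase and doubles $\hat n$. Since $1\le\mathcal T/\tau_{\max}\le\lceil\sqrt L\,\rceil$, we always have $\hat n\le2\mathcal T/\tau_{\max}\le2\lceil\sqrt L\,\rceil$. The time bounds of the discarded phases form a geometric series. ∎

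**Corollary 4.8.** *For $1/\gamma$-smooth losses, relative accuracy $\epsilon$ is reached in time $O(\mathcal T_{\rm sm}\ln^4\kappa\,\ln(\kappa/\epsilon))$, where*
$$\mathcal T_{\rm sm}=\max_k\tau_k\,\nu(m\mu_k).$$
*If $\kappa\le m$, then*
$$\mathcal T_{\rm sm}\ \le\ \max_k\tau_k+\Big(\kappa\sum_k\frac{m_k}m\tau_k^3\Big)^{1/3}\ \le\ 2(1+\ln\kappa)^{1/3}\,\mathcal T_{\rm sm}.$$

*Proof.* The time bound follows from Theorem 4.7 and (4). If $\kappa\le m$, then $\nu(m\mu_k)=\lceil(\kappa\mu_k)^{1/3}\rceil$. The left inequality follows from $\mu_k\tau_k^3\le\sum_l\frac{m_l}m\tau_l^3$. For the right one, use $\tau_k\le\mathcal T_{\rm sm}$ and $\kappa\tau_k^3\le\mathcal T_{\rm sm}^3\min\{\kappa,1/\mu_k\}$, and apply (5). ∎

For non-smooth losses, distant data can be smoothed more strongly than nearby data. This changes the relevant moment. Define
$$\mathcal T_{\rm Lip}(A)=\max_k\tau_k\big\lfloor(A\mu_k^2)^{1/3}\big\rfloor\ \le\ A^{1/3}\Big(\sum_k\frac{m_k}m\tau_k^{3/2}\Big)^{2/3}.$$

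**Corollary 4.9.** *Let the losses be $G$-Lipschitz, and let $\kappa=G^2/(\lambda\varepsilon)\ge2$. A point with $P(w)-P^\star\le\varepsilon$ is found in time $O(\mathcal T_{\rm Lip}(2\kappa)\ln^6\kappa)$.*

*Proof.* Discard the workers with $2\kappa\mu_k^2<1$. They hold a fraction $\mu<(2\kappa)^{-1/2}$ of the data, and their total loss is $G\mu$-Lipschitz. Let $w'$ minimize the remaining objective. If $w$ has error $\varepsilon'$ for that objective, then $\frac\lambda2\|w-w'\|^2\le\varepsilon'$, and
$$P(w)-P^\star\le\varepsilon'-\tfrac\lambda2\|w^\star-w'\|^2+G\mu\big(\|w-w'\|+\|w'-w^\star\|\big)\le2\varepsilon'+\frac{G^2\mu^2}\lambda.$$
So $\varepsilon'=\varepsilon/4$ suffices.

Put $Z=1+\frac12\ln(2\kappa)$. Replace the losses of each remaining worker $k$ by their Moreau envelopes with parameter $\gamma_k=\varepsilon/(4G^2Z\mu_k)$. These are $1/\gamma_k$-smooth and lie below the losses by at most $\gamma_kG^2/2$. By (5) with $A=\sqrt{2\kappa}$, the objective is lowered by at most $\varepsilon/8$.

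Now $\operatorname{tr}\overline M_k\le4\lambda\kappa Z\mu_k^2$. By (3), $\mathcal T=O(Z^{1/3}\mathcal T_{\rm Lip}(2\kappa))$. The error of the point $0$ is at most $G^2/(2\lambda)$, so relative accuracy $1/(4\kappa)$ suffices. Apply Theorem 4.7 with $L=4\kappa Z$. ∎

## 5. Matching Lower Bounds

Let $U_i$ be the span of the first $i$ coordinate vectors $e_1,\dots,e_i$.

**Proposition 5.1.** *Let $\mathcal A$ and $\mathcal B$ be disjoint sets of workers at distance at least $\tau$, each holding at least $q$ points. Let $G>0$, and let $n$ be even with $2\le n\le\min\{2q,d\}$. There is an instance of (1), with $G$-Lipschitz and $(4\lambda mn^3/q)$-smooth losses, that has the following properties.*

1. *Every $w\in U_{n/2}$ satisfies*
$$P(w)-P^\star\ge\max\Big\{\frac{P(0)-P^\star}{12},\ \frac{G^2q^2}{32\lambda m^2n^3}\Big\}.$$
2. *In a span protocol, no node holds a vector outside $U_{n/2}$ before time $n\tau/2$.*
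3. *If $\mathcal A=\{k\}$, no other node holds such a vector until $k$ has sent more than $n/4$ messages.*

*Proof.* We build $n$ terms, each from $r=\lfloor2q/n\rfloor\ge q/n$ identical data points. Odd terms are stored in $\mathcal A$ and even terms in $\mathcal B$. All unused points and losses are zero.

Term $1$ has $x=e_1/\sqrt2$ and $\ell(y)=-Gy$. Term $i\ge2$ has $x=(e_{i-1}-e_i)/\sqrt2$ and a Huber loss: $\ell(0)=0$, and $\ell'(y)$ is $\chi y$ clipped to $[-G,G]$, where $\chi=4\lambda mn^2/r$. Without clipping, the objective is
$$\frac\lambda2\|w\|^2-\rho w_1+\lambda n^2\sum_{i=2}^n(w_{i-1}-w_i)^2,\qquad\rho=\frac{rG}{\sqrt2\,m}.$$
Its minimizer $w^\star$ is nonnegative, since taking absolute values does not increase the objective. Summing the optimality conditions gives
$$\lambda\sum_{l=1}^nw_l^\star=\rho,\qquad2\lambda n^2(w_{i-1}^\star-w_i^\star)=\lambda\sum_{l=i}^nw_l^\star\in[0,\rho].$$
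So clipping has no effect at $w^\star$, and $w^\star$ also minimizes $P$.

The first $n$ coordinates of $w^\star$ have mean $a=\rho/(\lambda n)$ and differ from one another by at most $a/2$. They therefore lie in $[a/2,3a/2]$, and
$$P(0)-P^\star=\rho w_1^\star/2\le\tfrac34\lambda na^2.$$
For $w\in U_{n/2}$, strong convexity gives $P(w)-P^\star\ge\lambda na^2/16=\rho^2/(16\lambda n)$. This proves the first claim.

A node can leave $U_{i-1}$ by a local step only if it holds term $i$ and, when $i\ge2$, has already left $U_{i-2}$. Holders of consecutive terms are at distance at least $\tau$. By induction, a node at distance $s$ from the holders of term $i$ stays within $U_{i-1}$ before time $(i-1)\tau+s$. This proves the second claim.

The same observation shows by induction that, after $l$ messages from $k$, all other nodes are within $U_{2l}$ and $k$ is within $U_{2l+1}$. This proves the third claim. ∎

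A *centroid* is a node whose removal leaves no component with more than $m/2$ points. Every tree has one.

**Theorem 5.2.** *Fix any tree, delays and data sizes, and let $d\ge2+\kappa^{1/3}$. In parts 1 and 2, measure $\tau_k$ from a centroid, and allow the output at any node.*

1. *For some instance with $1/\gamma$-smooth losses, every span protocol needs time $\Omega(\mathcal T_{\rm sm})$ to reach relative accuracy $\epsilon<1/12$.*
2. *Let $\kappa=G^2/(\lambda\varepsilon)\le m^2$. For some instance with $G$-Lipschitz losses, every span protocol needs time at least $\mathcal T_{\rm Lip}(\kappa/2400)$ to reach error $\varepsilon$.*
3. *Suppose that the output is produced at a node other than worker $k$, and that another worker holds at least $m_k$ points. For some instance with $1/\gamma$-smooth losses, every span protocol needs $\Omega(\nu(m_k))$ uploads from $k$ to reach relative accuracy $\epsilon<1/12$.*

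*Proof.* Fix $k$ with $\tau_k>0$, and call the $m\mu_k$ points at distance at least $\tau_k$ *far*. We first find sets $\mathcal A$ and $\mathcal B$ at distance at least $\tau_k$, each holding at least $q=\lceil m\mu_k/3\rceil$ points.

If one branch at the centroid contains at least a third of the far points, let $\mathcal A$ be its far workers. Let $\mathcal B$ be all workers outside that branch, which hold at least $m/2$ points. Otherwise, collect branches until they first contain at least a third of the far points. They then contain fewer than two thirds. Let $\mathcal A$ and $\mathcal B$ be the far workers inside and outside these branches. In both cases, every path from $\mathcal A$ to $\mathcal B$ passes through the centroid.

For part 1, let $n$ be the largest even integer at most $\min\{2q,(\kappa q/(4m))^{1/3}\}$. If $n\ge2$, the losses of Proposition 5.1 are $1/\gamma$-smooth, and the time is at least $n\tau_k/2=\Omega(\tau_k\nu(m\mu_k))$.

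If $n=0$, then $\nu(m\mu_k)=O(1)$. In this case, put the point $e_1$ in $\mathcal A$ and the point $e_2$ in $\mathcal B$, both with loss $\ell(y)=-y$. Before time $\tau_k/2$, every node lacks one of these coordinates, so its relative error is at least $1/2$. Maximizing over $k$ proves part 1.

For part 2, take $n=2\lfloor(\kappa\mu_k^2/2400)^{1/3}\rfloor$. There is nothing to prove if $n=0$. The assumption $\kappa\le m^2$ gives $n\le2q$. The error in Proposition 5.1 is at least $\varepsilon\kappa\mu_k^2/(288n^3)>\varepsilon$, so the time is at least $n\tau_k/2$. Again maximize over $k$.

For part 3, take $\mathcal A=\{k\}$, let $\mathcal B$ consist of the other worker, and put $q=m_k$. Choose $n$ as in part 1 and use the third claim of Proposition 5.1. If $n=0$, a single linear loss at $k$ forces one upload. ∎

Theorem 5.2 matches Corollary 4.8 and the bound $\tilde O(\nu(m_k))$ of Theorem 4.5 up to logarithmic factors. It matches Corollary 4.9 up to logarithmic factors and a constant factor in $\varepsilon$. In particular, a centroid of the data is a near-optimal place for the root, whatever the delays are.

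As an example, let $m\ge\kappa$. Place a fraction $\kappa^{-1/2}$ of the data at distance $\kappa^{1/6}$ from the center of a star, and split the rest evenly between two workers at distance $1$. The optimal time is $\tilde\Theta(\kappa^{1/3})$. Synchronous accelerated gradient descent [5] guarantees $\tilde O(\kappa^{2/3})$. By Proposition 5.1, any span protocol that waits for all workers in every round needs time $\Omega(\kappa^{1/2})$.

Our bounds count communication only, and the lower bounds are restricted to span protocols. The optimal time and the optimal upload counts are attained by different settings of Algorithm 1. We do not know whether one run can attain both, or whether the upload bound can hold on all layers of a tree at once.
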